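# Poisson Replay: Exact Offline Simulation of Contextual Bandit Algorithms from Adaptive Logs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replay is the standard way to test a contextual bandit algorithm on logged data. Existing exact methods either keep separate queues for every context or use rejection sampling, which needs a randomized logger and discards most of the log. We give an exact replay method for arbitrary context spaces and arbitrary loggers, including loggers that learn from their own data and never randomize. It assumes no reward model, but it must be able to evaluate the logger's past policies on other contexts. When the logger's time-averaged policy converges, we determine to first order the number of fresh rewards needed to simulate any learning algorithm. Under a uniform form of convergence, we also determine how many independent runs the log supports on its own. Our method attains both limits, and a matching converse holds against all simulators. As an application, every stochastic contextual bandit algorithm can be made to tolerate bounded feedback delays, at an additive cost in regret that does not depend on the context space.

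## 1 Introduction

### 1.1 Motivation

Before deploying a new bandit algorithm, one would like to watch it run on data that an older system has collected. This is harder than evaluating a fixed policy. A learning algorithm changes its policy in response to what it is fed, so the evaluator must produce an entire history with the right distribution.

The replay method of Li et al. (2011) does this by rejection sampling, and it has two well-known limitations. The logger must randomize over all actions that the new algorithm might take. Most of the log is also discarded: with $K$ uniformly logged actions, one simulated round consumes $K$ logged rounds on average.

Without contexts, both limitations can be avoided by storing each action's rewards in a queue (Joulani et al., 2013; Mandel et al., 2015). Queues do not help when contexts never repeat. For a fixed target policy, Langford et al. (2008) allow deterministic loggers that ignore the context, and Strehl et al. (2010) allow deterministic loggers that do not adapt. The latter paper asks for a natural condition under which evaluation is possible when the logger both adapts and uses the context. We study this problem in its strong form, where the target is also a learning algorithm.

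> *Q1: Can a learning algorithm be replayed exactly on the log of an adaptive, deterministic, context-dependent logger?*
>
> *Q2: How much simulation can a log support, by any method?*

### 1.2 Contributions

Both answers compare two counts. The *supply* of a pair $(x,a)$ is the number of rounds in which the logger would have taken action $a$, had the context been $x$. The *demand* is the same count for the target algorithm. Both make sense at contexts that were never observed.

**An exact replay method for arbitrary logs.** Our method, Poisson Replay, produces a history with exactly the law of an online run (Theorem 1). With high probability, it takes a round from the log whenever supply exceeds demand there by a lower-order margin (Theorem 2). Otherwise it may need a fresh reward, and unlabeled contexts suffice to detect when this happens.

**The replay capacity of a log.** Suppose that the supply per logged round converges to $\bar\mu$, and that one run of the target has mean demand $\bar D$. Simulating $R$ runs per logged round then costs $\mathbb E_x\sum_a(R\bar D-\bar\mu)_+$ fresh rewards per logged round. Under uniform convergence, the log alone supports $\operatorname{ess\,inf}\bar\mu/\bar D$ runs per logged round. No simulator does better on either count (Theorem 3). On uniformly random logs, this improves on rejection sampling by a factor of up to $K$.

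**A black-box reduction for delayed feedback.** An algorithm can also be replayed on the log that it is currently producing. This lets any contextual bandit algorithm tolerate a delay of $\tau$ rounds at an additive cost of $O(K(\tau+\log T))$ (Theorem 4).

### 1.3 Offline simulation of contextual bandit algorithms

Let $\mathcal X$ be a standard Borel space of contexts and let $\mathcal A=\{1,\dots,K\}$. An *environment* consists of a context distribution $P_X$ and reward distributions $P_{x,a}$ on $[0,1]$, all unknown. We write $z=(x,a,r)$ for a tuple and $\mathcal Z$ for the set of tuples. Functions of $(x,a)$ are also viewed as functions of $z$. Define
$$\nu(dz)=P_X(dx)\,\mathrm{count}(da)\,P_{x,a}(dr).$$
This measure has total mass $K$. A policy $\pi(a|x)$ generates a tuple with density $\pi(z):=\pi(a|x)$ with respect to $\nu$. The density is known even though $\nu$ is not.

An *algorithm* has a private random seed. It chooses each policy as a measurable function of the seed and the earlier tuples. In an *online run*, each tuple is drawn afresh from the current policy. Policies may be deterministic, and any algorithm can be described by deterministic policies if its random bits are put in the seed.

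The *logger* is an algorithm that has used policies $\mu_1,\dots,\mu_T$ and produced the log $z_1,\dots,z_T$. We regard its seed as part of the log. The *target* is another algorithm with an independent seed. We want to simulate $n$ rounds of it, with policies $\pi_1,\dots,\pi_n$ and tuples $z'_1,\dots,z'_n$. We assume the following throughout.

**Assumption 1 (access to past policies).** The evaluator can compute $\mu_t(a|x)$ and $\pi_i(a|x)$ at any pair $(x,a)$.

It is enough to have the code and seeds of both algorithms. Supply, demand and mean demand are
$$S_t=\sum_{s\le t}\mu_s,\qquad D_i=\sum_{j\le i}\pi_j,\qquad \bar D=\mathbb E D_n,$$
where the expectation is over an online run of the target. Note that $\int S_T\,d\nu=T$ and $\int D_n\,d\nu=n$.

### 1.4 Related literature

**Offline evaluation of learning algorithms.** Dudík et al. (2012) extend replay to adaptive randomized loggers, and accept bias in exchange for longer runs. Nicol et al. (2014) lengthen runs approximately by bootstrapping. Mandel et al. (2016) give queue and per-state rejection methods for discrete states, and per-episode rejection sampling in general. Banerjee et al. (2022) combine stored and fresh rewards in bandits without contexts. We know of no earlier exact method for adaptive deterministic loggers on a general context space, and no earlier matching converse.

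**Evaluation of fixed policies.** Zhan et al. (2021) and Jin et al. (2022) use adaptive logs through per-round propensities. Narita et al. (2022) prove consistency for a class of logging policies that includes deterministic ones. Madhow et al. (2023) use queues to analyze adaptive logs in tabular problems.

The function $S_T/T$ is the averaged propensity of Strehl et al. (2010). The running count $S_t$, computed by rerunning past policies on the present context, appears in Xu and Zeevi (2020), who use it for confidence bounds under a realizable reward model. Our goal is the law of a whole run. We do not claim that replay is the most efficient way to estimate a single expectation.

**Poisson couplings.** Lemmas 1 and 2 are versions of the soft local time construction of Popov and Teixeira (2015). We include proofs for completeness. Related constructions are the Poisson embedding of point processes (Brémaud and Massoulié, 1996) and the Poisson functional representation (Li and El Gamal, 2018). Haghtalab et al. (2021) analyze smoothed adversaries by placing adaptive samples inside a larger i.i.d. sample. Here the coupling is executed as an algorithm, after the data have been collected and without knowledge of its intensity measure. Our converse is in the spirit of the limits on sample amplification in Axelrod et al. (2020).

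**Delayed feedback.** Joulani et al. (2013) give two black-box reductions. One allows contexts and has a multiplicative cost. The other, QPM-D, has an additive cost of order $K\tau$ but is for problems without contexts. With contexts, additive bounds are known for particular algorithms (Dudík et al., 2011) and for algorithms that use few batches (Yang et al., 2023).

### 1.5 Organization

Section 2 presents the method and its finite-sample guarantees. Section 3 establishes its optimality, and Section 4 treats delayed feedback. Section 5 lists open questions. The appendices contain the full proofs.

## 2 Poisson Replay

### 2.1 Introducing Poisson Replay: two viewpoints

**Explicit view: positions in a queue.** Imagine one queue for each pair $(x,a)$. Almost all of these queues are empty. We can still give the logged tuple $z_t$ a position in its queue, namely its supply $S_t(z_t)$ at the time it was logged. Each round of the target advances all the queues that its policy would use, at every context. A tuple is served when demand reaches its position. To make this exact, we give every logged round a random exponential length, and let each simulated round last until the next tuple is reached.

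**Implicit view: two algorithms reading one Poisson process.** Scatter Poisson points over $\mathcal Z\times(0,\infty)$. An algorithm can draw its tuples by raising a surface over $\mathcal Z$ at speed $\pi(z)$ until the surface meets a point. The log is the set of points below the logger's final surface. The target raises its own surface through the same points, and it needs no new data while it stays below the logger's.

### 2.2 The algorithm

---

**Algorithm 1: Poisson Replay**

1. Draw independent $\xi_1,\dots,\xi_T\sim\mathrm{Exp}(1)$. Define $\tilde S_t=\sum_{s\le t}\xi_s\mu_s$, and give $z_t$ the height $u_t=\tilde S_t(z_t)$. Set $\tilde D_0=0$.
2. For $i=1,\dots,n$:
   - **(a)** Obtain the target's policy $\pi_i$. Among unused logged tuples with $\pi_i(z_t)>0$, let $t^*$ minimize $(u_t-\tilde D_{i-1}(z_t))/\pi_i(z_t)$. Let $w$ be the minimum, with $w=\infty$ if there is no such tuple.
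   - **(b)** Set $s=0$ and repeat the following.
     - Add an independent $\mathrm{Exp}(1)$ variable to $s$. If $s\ge w$, go to (c).
     - Draw a *probe*: a fresh context $x\sim P_X$ and an action $a\sim\pi_i(\cdot|x)$.
     - If $\tilde D_{i-1}(x,a)+s\,\pi_i(a|x)>\tilde S_T(x,a)$, declare a *miss*. Request a reward $r\sim P_{x,a}$, set $z'_i=(x,a,r)$ and $\zeta_i=s$, and go to (d).
   - **(c)** Set $z'_i=z_{t^*}$ and $\zeta_i=w$. Mark $z_{t^*}$ as used.
   - **(d)** Feed $z'_i$ to the target. Set $\tilde D_i=\tilde D_{i-1}+\zeta_i\pi_i$.

---

Let $\mathrm{Miss}$ denote the number of misses. An evaluator who has unlabeled contexts but no fresh rewards stops at the first miss. An evaluator who has only the log skips step (b), and completes the output arbitrarily if $w=\infty$. We call the latter the *blind* version.

**Theorem 1 (exactness).** For every environment, logger and target, the output of Algorithm 1 has exactly the law of an online run of the target. The expected number of probes is $n$. The output of the blind version is within total variation distance $\mathbb P(\mathrm{Miss}>0)$ of an online run.

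To simulate $M$ independent runs, we treat $M$ consecutive copies of the target as one algorithm.

**Theorem 2 (supply and demand).** The following hold for every environment, logger and target.

**(a)** The expected number of misses satisfies
$$\mathbb E\,\mathrm{Miss}\le\mathbb E\int(D_n-S_T)_+\,d\nu+2\sqrt{Kn}.$$

**(b)** Let $\delta\in(0,1)$ and $\ell=\log(9Kn/\delta^2)$. With probability at least $1-\delta$, no miss occurs in any round $i$ for which
$$\sqrt{S_T(z'_i)}\ge\sqrt{D_i(z'_i)}+2\sqrt\ell .$$

**(c)** Suppose that $M$ independent runs of length $n$ are simulated, and let $\epsilon\in(0,1]$. Then
$$\mathbb P\big(\mathrm{Miss}>0\text{ and }S_T\ge(1+\epsilon)M\bar D\ \ \nu\text{-a.e.}\big)\le\frac{8n}{\epsilon}\int_{\bar D>0}\exp\Big(-\frac{\epsilon^2M\bar D}{40n}\Big)d\nu .$$
The right side does not depend on the logger, and it tends to zero as $M\to\infty$.

Part (b) answers Q1. For instance, suppose that $S_T\ge m$ everywhere. Then the blind version simulates any algorithm to error $\delta$ whenever $\sqrt n\le\sqrt m-2\sqrt\ell$, even if no logged round was randomized.

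Part (a) is useful even when the logger explores little. Take $n=T$ and any deterministic policy $\pi^*$. Since
$$(D_T-S_T)_+\le(D_T-T\pi^*)_++(T\pi^*-S_T)_+,$$
the first term in (a) is at most the expected total number of rounds in which the two algorithms deviate from $\pi^*$. If both learn the same policy, one algorithm's log therefore provides all but $o(T)$ of the rewards for a full-length run of the other.

**Remark.** Algorithm 1 uses $O((T+n)^2)$ policy evaluations in expectation. With one context and deterministic policies, it reduces to the queue method.

### 2.3 Key ideas underlying Poisson Replay

**Key idea 1: one Poisson process can drive any algorithm.** A *field* is a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\lambda=\nu\otimes\mathrm{Leb}$. Under a policy $\pi$, the point $(z,u)$ has *arrival time* $u/\pi(z)$. Let $e$ be the first arrival time.

A *sweep* with policy $\pi$ and cap $w\in(0,\infty]$ has duration $\sigma=\min\{e,w\}$. If $e<w$, it *catches* and removes the first point. It then lowers each remaining point $(z,u)$ to $(z,u-\sigma\pi(z))$. The lowered points form the *residual*.

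**Lemma 1 (one sweep).** The duration and catch of a sweep have the following law: draw $e\sim\mathrm{Exp}(1)$, set $\sigma=\min\{e,w\}$, and catch an independent tuple with law $\pi\nu$ if $e<w$. The residual is a field, independent of the duration and the catch.

A field *drives* an algorithm if each tuple is caught by an uncapped sweep of the current residual with the current policy. The algorithm's seed is independent of the field.

**Lemma 2 (driving an algorithm).** Let a field $\eta$ drive an algorithm for $n$ rounds, with policies $\pi_i$, tuples $z'_i$ and durations $\zeta_i$. Put $F_i=\sum_{j\le i}\zeta_j\pi_j$.

1. The seed and tuples form an online run. The durations are i.i.d. $\mathrm{Exp}(1)$ and independent of this run.
2. The points of $\eta$ with $u\le F_n(z)$ are exactly the $n$ points $(z'_i,F_i(z'_i))$.
3. Given the run and the durations, the rest of $\eta$ is Poisson with intensity $\lambda$ on $\{u>F_n(z)\}$.

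**Key idea 2: the field can be rebuilt from the log.** The durations are independent of the run, so the evaluator may draw them afterwards. The heights then involve only past policies, and not $\nu$.

**Lemma 3 (completing a log).** Let $\eta^\circ$ be a field independent of the log and of $\xi_1,\dots,\xi_T$. Then
$$\eta=\{(z_t,u_t):t\le T\}\ \cup\ \{(z,u)\in\eta^\circ:u>\tilde S_T(z)\}\tag{1}$$
is a field.

**Key idea 3: misses are counted by a volume.** The heights of the probes are the quantities compared with $\tilde S_T$ in step (b). We view each probe as a point of $\mathcal Z\times(0,\infty)$, whose reward stays hidden unless it is requested.

**Lemma 4 (volume identity).** For every set $U\subseteq\mathcal Z\times(0,\infty)$ determined measurably by the log and $\xi_1,\dots,\xi_T$,
$$\mathbb E\,\#\{\text{probes in }U\}=\mathbb E\,\lambda\big(U\cap\{u\le\tilde D_n(z)\}\big).$$
In particular, $\mathbb E\,\mathrm{Miss}=\mathbb E\int(\tilde D_n-\tilde S_T)_+\,d\nu$.

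We can therefore analyze one context at a time and then integrate. No union bound over contexts or policies is needed. At a fixed context we use the following estimate.

**Lemma 5 (square-root concentration).** Let $Y=\sum_jc_j\xi_j$ be a finite sum with constants $c_j\in[0,1]$ and independent $\xi_j\sim\mathrm{Exp}(1)$. Let $N=\sum_jc_j$. Then $\operatorname{Var}Y\le N$, and $\mathbb Ee^{\theta Y}\le\exp(N\theta/(1-\theta))$ for all $\theta<1$. For $s>0$, each of the events $\sqrt Y\ge\sqrt N+s$ and $\sqrt Y\le\sqrt N-s$ has probability at most $e^{-s^2}$.

### 2.4 Proof sketch of Theorems 1 and 2

By Lemma 1, the probes can be realized as the points of an independent field $\eta^\circ$, in the order in which the target's surface meets them. Step (b) keeps only those above $\tilde S_T$. The target is thus driven by the process (1), and Lemmas 2 and 3 give exactness.

The two runs depend on each other in a complicated way. Each run, however, is independent of *its own* durations. Lemma 5 therefore compares $\tilde S_T$ with $S_T$ and, separately, $\tilde D_n$ with $D_n$. Lemma 4 turns these comparisons into bounds on misses. Appendix A gives the details.

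### 2.5 Extensions to conformal prediction and episodic problems

**Conformal prediction.** If the target is a fixed policy, Algorithm 1 returns an i.i.d. sample. This gives off-policy conformal prediction, studied for i.i.d. logs by Taufiq et al. (2022), with arbitrary loggers.

**Corollary 1.** Fix a policy $\pi$ and a score $\phi:\mathcal Z\to\mathbb R$ independently of the log. Let $k=\lceil(1-\alpha)(n+1)\rceil\le n$. Replay $\pi$ for $n$ rounds, giving each miss the score $+\infty$ instead of requesting its reward. Let $\hat c$ be the $k$th smallest score. For a new tuple $z\sim\pi\nu$,
$$\mathbb P(\phi(z)\le\hat c)\ge1-\alpha .$$
If $\phi(z)$ has no atoms, this probability is also at most $1-\alpha+1/(n+1)+\mathbb P(\mathrm{Miss}>0)$.

*Proof.* With the hidden rewards included, the $n$ tuples and $z$ are i.i.d. The usual rank argument (Vovk et al., 2005) gives coverage at least $k/(n+1)$, with equality if there are no atoms. Infinite scores can only raise the threshold, and they change it only when a miss occurs. ∎

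**Episodic problems.** Appendix A uses only that $\nu$ has mass $K$ and that each policy has a computable density in $[0,1]$. Consider episodes of length $H$ with $A$ actions and arbitrary observations, Markovian or not. Let $z$ be a trajectory and $\pi(z)$ the product of its action probabilities. Let $\nu$ collect the environment's kernels and the counting measures on actions.

Theorems 1 and 2 then hold with $K=A^H$, so that $\ell=H\log A+\log(9n/\delta^2)$. A probe is now a live episode, so the blind version is the useful one. Supply must cover whole trajectories.

## 3 The replay capacity of a log

### 3.1 General simulators

A *simulator with budget $Q$* is any randomized procedure that sees the log, requests at most $Q$ rewards at pairs of its choice, and outputs a history. It knows the code of both algorithms and the context distribution. It may fit models, reuse tuples or invent new ones.

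A simulator that knew the environment would need no data. To state a converse for each environment $\mathcal E$, we let the simulator know $\mathcal E$ and test it on a large population drawn from $\mathcal E$.

The population has independent individuals $j=1,\dots,J$. Each has a context $x^j\sim P_X$ and conditionally independent rewards $r^{j,a}\sim P_{x^j,a}$. A round presents $(j,x^j)$ for a uniform $j$, and action $a$ yields $r^{j,a}$. The logger and the target ignore the identifier $j$. The simulator knows every $x^j$.

For a fixed logger, target and environment, define
$$\mathrm{err}_T(M,Q)=\liminf_{J\to\infty}\ \inf_{\text{simulators}}\ \mathbb E\,d_{\mathrm{TV}}(\text{output},\ M\text{ independent online runs}).$$
The infimum is over simulators with budget $Q$. Both laws are conditional on the population, and the expectation is over the population. Algorithm 1, cut off when its budget is exceeded, is one such simulator, and it makes no use of $\mathcal E$ beyond drawing contexts. Appendix B shows that it gives
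$$\mathrm{err}_T(M,Q)\le\mathbb P(\mathrm{Miss}>Q),\tag{2}$$
with the right side computed in $\mathcal E$.

### 3.2 The capacity theorem

**Assumption 2 (noisy rewards).** There is $p<1$ such that $P_{x,a}(\{r\})\le p$ for all $x,a,r$.

**Assumption 3 (long-run policy).** There is a possibly random policy $\bar\mu$ such that $\int|S_T/T-\bar\mu|\,d\nu\to0$ in probability.

We call the convergence *uniform* if, in addition, $\mathbb P\big((1+\epsilon)S_T\ge T\bar\mu\ \ \nu\text{-a.e.}\big)\to1$ for every $\epsilon>0$. Define the *shortfall* and the *capacity* by
$$\Gamma(R)=\int(R\bar D-\bar\mu)_+\,d\nu,\qquad C=\operatorname*{ess\,inf}_{\bar D>0}\ \frac{\bar\mu}{\bar D}.$$
Thus $\Gamma(R)>0$ exactly when $R>C$.

**Theorem 3 (replay capacity).** Suppose that Assumptions 2 and 3 hold. Fix the target, its horizon $n$ and a rate $R>0$. Let $M=\lfloor RT\rfloor$ and $T\to\infty$.

**(a)** For every $q>0$,
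$$\mathbb P(\Gamma(R)>q)\le\liminf\mathrm{err}_T(M,\lfloor qT\rfloor)\le\limsup\mathbb P(\mathrm{Miss}>qT)\le\mathbb P(\Gamma(R)\ge q).$$

**(b)** If the convergence is uniform, then
$$\mathbb P(C<R)\le\liminf\mathrm{err}_T(M,0)\le\limsup\mathbb P(\mathrm{Miss}>0)\le\mathbb P(C\le R).$$
The first inequality does not need uniformity.

This answers Q2. Except at atoms of $\Gamma(R)$ or $C$, Algorithm 1 attains the optimal limiting error. If $\bar\mu$ is deterministic, the error in (b) tends to zero for $R<C$, and the error of every simulator tends to one for $R>C$.

The converse rests on a finite-sample bound that holds for every logger.

**Lemma 6 (rewards cannot be invented).** Under Assumption 2, fix sets $B_1,\dots,B_L\subseteq\mathcal X\times\mathcal A$, numbers $y_1,\dots,y_L$ and an integer $k\ge1$. Define two events in $\mathcal E$:

- $\mathcal W$: for every $l$, the $M$ online runs together have at least $y_l$ tuples in $B_l$.
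- $\mathcal V$: for some $l$, the log has at most $y_l-Q-k$ tuples in $B_l$.

Then $\mathrm{err}_T(M,Q)\ge\mathbb P(\mathcal W)+\mathbb P(\mathcal V)-1-p^k$.

### 3.3 Illustrative examples

**Example 1 (i.i.d. logs).** Let the logger always use $\mu$. With the best acceptance constant in each round, rejection sampling consumes $\|\pi_i/\mu\|_\infty$ logged tuples on average in round $i$. The numbers of logged tuples per run are therefore
$$\text{rejection sampling: }\ \mathbb E\sum_{i\le n}\Big\|\frac{\pi_i}{\mu}\Big\|_\infty,\qquad\text{Poisson Replay: }\ \frac1C=\Big\|\mathbb E\sum_{i\le n}\frac{\pi_i}{\mu}\Big\|_\infty .$$
For uniform $\mu$ and deterministic target policies, these are $Kn$ and $K\|\bar D\|_\infty$. If mean demand is balanced across actions, the gain is a factor of $K$ and a vanishing fraction of the log is discarded. If $\|\bar D\|_\infty$ is close to $n$, the gain is small, and Theorem 3 shows that the classical loss is unavoidable.

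**Example 2 (adaptive deterministic logs).** In each block of $K$ rounds, let the logger assign every action once to every context. The order may depend on the context and on all earlier data. Then $\bar\mu=1/K$ and the convergence is uniform. This log has the same capacity as a uniformly random one, although rejection sampling does not apply to it.

**Example 3 (path-dependent logs).** Let the logger run a pilot of fixed length, fit finitely many policies to the pilot data, and then rotate among them. The convergence is uniform, and $\bar\mu$ is the random average of these policies. The optimal error is given by the distribution function of $C$ at its continuity points.

**Example 4 (the margin is needed).** Log $T=Km$ uniform rounds with $K\ge2$ and atomless rewards. Let the target play action 1 for $n=\lfloor(\sqrt m-s)^2\rfloor$ rounds. Lemma 6 with $B_1=\mathcal X\times\{1\}$, $y_1=n$, $k=1$ and $p=0$ gives
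$$\mathrm{err}_T(1,0)\ge\mathbb P\big(\mathrm{Bin}(Km,1/K)<n\big)\to\Phi\big(-2s/\sqrt{1-1/K}\big)\quad\text{as }m\to\infty,$$
where $\Phi$ is the standard normal distribution function. So every simulator needs a margin of order $\sqrt{\log(1/\delta)}$ in Theorem 2(b).

## 4 Using replay to generalize QPM-D

Suppose that the reward of round $t$ arrives by the end of round $t+\tau$, for a known integer $\tau\ge1$. We are given a *base* algorithm designed for immediate feedback.

The idea is to build a reserve of supply of height $b$ at every pair $(x,a)$. From then on, we add supply exactly as fast as the base algorithm adds demand. Each new tuple then waits long enough for its reward to arrive.

---

**Algorithm 2: Buffered Poisson Replay**

1. Play a $\mathrm{Poisson}(Kb)$ number of rounds uniformly at random. Put their tuples in a buffer, with independent timers $h\sim\mathrm{Unif}(0,b)$. Play $\tau$ more rounds arbitrarily and discard them.
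2. Let $\pi$ be the base algorithm's first policy. Repeat:
   - Let $w$ be the minimum of $h/\pi(a|x)$ over the buffer, possibly $\infty$. Draw $e\sim\mathrm{Exp}(1)$. Decrease each timer by $\min\{e,w\}\,\pi(a|x)$.
   - If $e<w$, play one live round with $\pi$, and put its tuple in the buffer with timer $b$.
   - Otherwise, remove the tuple whose timer is zero, feed it to the base algorithm, and let $\pi$ be its next policy. If that reward has not arrived, give up and play arbitrarily from then on.

---

**Theorem 4 (delay has an additive cost).** Let $b=(\sqrt\tau+\sqrt{2\log T})^2$. For every environment and base algorithm, the expected reward of Algorithm 2 in $T$ delayed rounds is at least that of the base algorithm in $T$ undelayed rounds, minus
$$Kb+\tau+1\le(2K+1)\tau+4K\log T+1 .$$

Every expected regret bound for the base algorithm therefore carries over, against the same benchmark, with only this term added. Using one QPM-D queue for each context-action pair would instead give a cost that grows with $|\mathcal X|$.

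## 5 Conclusion and future directions

A log can drive a learning algorithm when its supply covers the algorithm's demand, whether or not the logger randomized or adapted. For loggers with a long-run policy, this comparison gives the exact first-order cost of simulation.

Three questions remain. We do not have a matching converse for loggers whose time-averaged policy fails to converge. We do not know whether the $\log n$ in the margin of Theorem 2(b) is needed. Finally, Assumption 1 excludes loggers that cannot be rerun, such as human decision makers.

## A Proofs for Poisson Replay

### A.1 Proof of Theorem 1 and Lemma 4

Take a field $\eta^\circ$ independent of the log, of $\xi_1,\dots,\xi_T$ and of the target's seed. Realize each pass through step (b) as a sweep of the current residual of $\eta^\circ$. The sweep has policy $\pi_i$ and cap $w-s$, where $s$ is its value at the start of the pass.

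The policy and cap are determined by the past. By Lemma 1 and induction, the sweeps produce probes with the law that Algorithm 1 specifies. The test for a miss does not involve the reward, so it does not matter that the reward is drawn together with the probe.

In this realization, round $i$ raises the surface $\tilde D_{i-1}+s\pi_i$ from $s=0$. The surface passes over points of $\eta^\circ$ with $u\le\tilde S_T(z)$. It stops at the first logged point or the first point of $\eta^\circ$ with $u>\tilde S_T(z)$, whichever comes earlier. In other words, it stops at the next point of the process $\eta$ in (1).

By Lemma 3, $\eta$ is a field, and it is independent of the target's seed. So $\eta$ drives the target. By Lemma 2, the output is an online run, and

$$\zeta_1,\dots,\zeta_n\text{ are i.i.d. }\mathrm{Exp}(1)\text{ and independent of the target's seed and tuples.}\tag{3}$$

The blind version has the same output whenever no miss occurs. This gives the total variation bound.

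For Lemma 4, condition on the past before a sweep of $\eta^\circ$. The set $U$ is then fixed. By identity (5) below, the probability that the sweep catches a point of $U$ equals the expected $\lambda$-measure of the part of $U$ that it covers. The covered regions are disjoint, and their union is $\{u\le\tilde D_n(z)\}$. Summing over sweeps proves the lemma.

Taking $U=\{u>\tilde S_T(z)\}$ counts the misses. Taking $U$ to be the whole space shows that the expected number of probes is $\mathbb E\sum_i\zeta_i=n$. ∎

### A.2 Proof of Theorem 2

Write $S,\tilde S,D,\tilde D$ for the final values of these functions.

**(a)** Fix $z$ and put $m=\min\{S,D\}$. Then
$$(\tilde D-\tilde S)_+\le(\tilde D-D)_++(D-S)_++(m-\tilde S)_+ .$$
By (3) and Lemma 5, the first term has expectation at most $\mathbb E\sqrt D$. By Cauchy–Schwarz, the integral of this bound is at most $\sqrt{Kn}$.

For the last term, let $Z=(S-\tilde S)_+/\sqrt S$, with $Z=0$ if $S=0$. Conditioning on the log gives $\mathbb EZ^2\le1$. The last term vanishes if $S=0$. Otherwise $m\le S$ gives
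$$(m-\tilde S)_+\le\frac mS(S-\tilde S)_+\le Z\sqrt D .$$
Cauchy–Schwarz yields $\mathbb E\int Z\sqrt D\,d\nu\le\sqrt{Kn}$, with no need for independence between $Z$ and $D$. Lemma 4 completes the proof.

**(b)** Let $B=\{z:\sqrt{\tilde S(z)}<\sqrt{S(z)}-\sqrt\ell\}$. Lemma 5 gives $\mathbb E\nu(B)\le Ke^{-\ell}$. Consider three events.

1. Some round has $\sqrt{\tilde D_i(z'_i)}>\sqrt{D_i(z'_i)}+\sqrt\ell$. Conditioning on the target's run and using (3), this has probability at most $ne^{-\ell}\le\delta/3$.
2. The sum $\sum_i\zeta_i$ exceeds $3n/\delta$. By Markov's inequality, this has probability at most $\delta/3$.
3. The field $\eta^\circ$ has a point in $B\times(0,3n/\delta]$. Since $\eta^\circ$ is independent of $B$, this has probability at most $(3n/\delta)Ke^{-\ell}=\delta/3$.

Suppose that none of them occurs and that round $i$ is a miss. The point served in that round belongs to $\eta^\circ$ and has height $\tilde D_i(z'_i)\le\sum_j\zeta_j\le3n/\delta$. Hence $z'_i\notin B$. At $z'_i$ we obtain
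$$\sqrt S-\sqrt\ell\le\sqrt{\tilde S}<\sqrt{\tilde D_i}\le\sqrt{D_i}+\sqrt\ell,$$
so the stated margin fails in round $i$.

**(c)** Now $\tilde D$ is a sum over $M$ runs. By (3), its summands are i.i.d. copies of the single-run function $\tilde D_n$. Where $\bar D=0$, it vanishes almost surely. Fix $z$ with $\bar D(z)>0$, and set
$$d=M\bar D(z),\qquad m=(1+\epsilon/2)d,\qquad\theta=\frac{\epsilon}{10n},\qquad\theta'=\frac{\theta}{1-\theta}.$$
We use Lemma 5, then convexity on $[0,n]$, then $e^y-1\le y/(1-y)$ for $0\le y<1$:
$$\mathbb Ee^{\theta\tilde D_n}\le\mathbb Ee^{\theta'D_n}\le1+\frac{\bar D}{n}\big(e^{n\theta'}-1\big)\le\exp\Big(\frac{\theta\bar D}{1-(n+1)\theta}\Big)\le e^{(1+\epsilon/4)\theta\bar D}.$$
The last step uses $(n+1)\theta\le\epsilon/5$. Hence $\mathbb Ee^{\theta(\tilde D-m)}\le e^{-\theta\epsilon d/4}$.

If the log satisfies $S(z)\ge(1+\epsilon)d$, Lemma 5 also gives
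$$\mathbb E\big[e^{\theta(m-\tilde S)}\,\big|\,\text{log}\big]\le\exp\Big(\theta m-\frac{\theta(1+\epsilon)d}{1+\theta}\Big)\le e^{-\theta\epsilon d/4},$$
because $(1+\epsilon)/(1+\theta)\ge1+0.8\epsilon$.

Let $\mathcal G$ be the event that $S\ge(1+\epsilon)M\bar D$ almost everywhere. It is determined by the log. Apply Lemma 4 with $U=\{u>\tilde S(z)\}$ on $\mathcal G$ and $U=\emptyset$ otherwise. Since $y_+\le e^{\theta y-1}/\theta$,
$$\mathbb E[1_{\mathcal G}\mathrm{Miss}]\le\mathbb E\,1_{\mathcal G}\int_{\bar D>0}\big[(\tilde D-m)_++(m-\tilde S)_+\big]d\nu\le\frac{2}{e\theta}\int_{\bar D>0}e^{-\theta\epsilon M\bar D/4}\,d\nu .$$
This proves the bound, as $2/(e\theta)\le8n/\epsilon$. The integral tends to zero by dominated convergence. ∎

### A.3 Proofs of Lemmas 1, 2, 3 and 5

**Proof of Lemma 1.** Let $W_s=\{(z,u):u\le s\pi(z)\}$. Since $\lambda(W_s)=s$, the finite arrival times form a unit-rate Poisson process. In particular, the first point is almost surely unique.

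Let $\eta^s$ consist of the points of $\eta$ outside $W_s$, each lowered by $s\pi(z)$. Lowering preserves $\lambda$. So $\eta^s$ is a field, independent of the points in $W_s$.

The Mecke equation (Last and Penrose, 2017, Chapter 4) states that, for measurable $f\ge0$,
$$\mathbb E\sum_{v\in\eta}f(v,\eta\setminus\{v\})=\int\mathbb Ef(v,\eta)\,\lambda(dv).$$
Let $z^*$ be the caught tuple and $\eta'$ the residual. A point with arrival time $s<w$ is caught exactly when no other point lies in $W_s$. Substituting $u=s\pi(z)$, we get for measurable $g,h\ge0$
$$\mathbb E\big[1\{\text{catch}\}\,g(\sigma,z^*)\,h(\eta')\big]=\int_0^w\!\!\int g(s,z)\,e^{-s}\,\pi(z)\,\nu(dz)\,ds\cdot\mathbb Eh(\eta).\tag{4}$$
For finite $w$, we also have $\mathbb E[1\{\text{no catch}\}h(\eta')]=e^{-w}\mathbb Eh(\eta)$. These two identities prove the lemma.

We record one consequence. Since $\mathbb P(\sigma>s)=e^{-s}$ for $s<w$, identity (4) gives, for every measurable $U$,
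$$\mathbb P(\text{a point of }U\text{ is caught})=\mathbb E\int_0^\sigma\!\!\int1\{(z,s\pi(z))\in U\}\,\pi(z)\,\nu(dz)\,ds=\mathbb E\,\lambda(U\cap W_\sigma).\tag{5}$$
∎

**Proof of Lemma 2.** Apply Lemma 1 inductively. Given the seed and all earlier tuples and durations, the pair $(\zeta_i,z'_i)$ has law $\mathrm{Exp}(1)\otimes\pi_i\nu$, and the new residual is an independent field. The policy $\pi_i$ does not depend on the durations, so the joint law factorizes as in claim 1.

After $i$ sweeps, each remaining point has been lowered by $F_i(z)$ and still has positive height. The point caught in sweep $i$ had original height $F_i(z'_i)$. This proves claim 2. Raising the last residual by $F_n$ proves claim 3. ∎

**Proof of Lemma 3.** Let a field drive the logger for $T$ rounds. By Lemma 2, the run and durations have the same joint law as the actual log and $\xi_1,\dots,\xi_T$. Given these, the field consists of the points $(z_t,\tilde S_t(z_t))$ together with a Poisson process of intensity $\lambda$ on $\{u>\tilde S_T(z)\}$. The process (1) has the same conditional law. It therefore has the same unconditional law. ∎

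**Proof of Lemma 5.** The variance is $\sum_jc_j^2\le N$. For $\theta<1$ and $c\in[0,1]$,
$$-\log(1-\theta c)\le\frac{\theta c}{1-\theta c}\le\frac{\theta c}{1-\theta}.$$
Summing over $j$ bounds the moment generating function. For $N,y>0$, Chernoff's bound with $1-\theta=\sqrt{N/y}$ bounds the tail beyond $y$, on either side of $N$, by $\exp(-(\sqrt y-\sqrt N)^2)$. The cases $N=0$ and $y=0$ are immediate. ∎

## B Proofs for the replay capacity

### B.1 Proof of Theorem 3

**Proof of (2).** On each population, Theorem 1 bounds the error of the truncated Algorithm 1 by the probability that $\mathrm{Miss}>Q$. Now average over the population. Until some individual is drawn twice, the log and probes can be coupled with those in $\mathcal E$. The number of draws in $\mathcal E$ is almost surely finite, so the probability of a repeat tends to zero as $J\to\infty$. This proves (2), and with it the middle inequalities in (a) and (b).

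**Upper bound in (a).** Put $m=M\bar D$, and use the realization of Appendix A.1. Then
$$\mathrm{Miss}\le\#\{(z,u)\in\eta^\circ:\tilde S_T(z)<u\le m(z)\}+\#\{\text{probes with }u>m(z)\}.$$

By Lemma 4, the second count has mean $\mathbb E\int(\tilde D-m)_+d\nu$. At each $z$, the variable $\tilde D$ is a sum of $M$ i.i.d. terms with mean $\bar D$ and second moment at most $2n^2$. So this mean is at most $Kn\sqrt{2M}=o(T)$.

Given the log and $\xi_1,\dots,\xi_T$, the first count is Poisson. Its mean is at most $Mn$, and it is also at most
$$T\,\Gamma(R)+\int|S_T-T\bar\mu|\,d\nu+\int|\tilde S_T-S_T|\,d\nu .$$
The middle term is $o_P(T)$ by Assumption 3. The last has expectation at most $\sqrt{KT}$ by Lemma 5. Chebyshev's inequality now gives $\mathrm{Miss}/T\le\Gamma(R)+o_P(1)$, which implies the bound.

**Upper bound in (b).** Fix $\epsilon\in(0,1]$. Suppose that $C>(1+\epsilon)^2R$ and that $(1+\epsilon)S_T\ge T\bar\mu$ almost everywhere. Then $S_T\ge(1+\epsilon)M\bar D$ almost everywhere. Uniform convergence and Theorem 2(c) give
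$$\limsup\mathbb P(\mathrm{Miss}>0)\le\mathbb P\big(C\le(1+\epsilon)^2R\big).$$
Let $\epsilon\downarrow0$.

**Lower bounds.** We treat all $q\ge0$ together. Let $B_1,B_2,\dots$ enumerate a countable algebra that generates the Borel sets of $\mathcal X\times\mathcal A$. Then
$$\Gamma(R)=\sup_l\int_{B_l}(R\bar D-\bar\mu)\,d\nu .$$
Fix $L$ and $\gamma>0$. Apply Lemma 6 to $B_1,\dots,B_L$ with
$$y_l=T\Big(R\int_{B_l}\bar D\,d\nu-\gamma\Big),\qquad Q=\lfloor qT\rfloor,\qquad k=\lfloor\gamma T\rfloor .$$
The law of large numbers gives $\mathbb P(\mathcal W)\to1$, and $p^k\to0$.

The number of logged tuples in $B_l$, minus $\int_{B_l}S_T\,d\nu$, is a martingale in $T$ with increments bounded by one. By Assumption 3, this number divided by $T$ converges in probability to $\int_{B_l}\bar\mu\,d\nu$. Hence
$$\liminf\mathbb P(\mathcal V)\ge\mathbb P\Big(\max_{l\le L}\int_{B_l}(R\bar D-\bar\mu)\,d\nu>q+3\gamma\Big).$$
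Letting $L\to\infty$ and $\gamma\downarrow0$ yields $\liminf\mathrm{err}_T(M,Q)\ge\mathbb P(\Gamma(R)>q)$. For $q=0$, the right side is $\mathbb P(C<R)$. ∎

### B.2 Proof of Lemma 6

Given the population, say that a history *passes* if it meets three conditions:

- its identifiers are distinct;
- each of its tuples has the true values $x^j$ and $r^{j,a}$;
- it has at least $y_l$ tuples in $B_l$ for every $l$.

The expected total variation distance is at least the difference between the passing probabilities of the online runs and the simulator, both averaged over the population.

Conditional on distinct identifiers, the online runs have the same law as in $\mathcal E$. They therefore pass with probability at least $\mathbb P(\mathcal W)-(Mn)^2/J$. In the same way, the population's log satisfies $\mathcal V$ with probability at least $\mathbb P(\mathcal V)-T^2/J$.

Suppose that the log satisfies $\mathcal V$. A passing output must then contain at least $k$ distinct pairs $(j,a)$ whose rewards were neither logged nor requested. Condition on all the contexts, the log, the requested rewards and the simulator's randomness. The output is now fixed, while the unseen rewards remain independent with laws $P_{x^j,a}$. The probability that $k$ of them are all reported correctly is at most $p^k$.

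The simulator thus passes with probability at most $1-\mathbb P(\mathcal V)+T^2/J+p^k$. Subtract this from the bound for the online runs and let $J\to\infty$. ∎

## C Proof for delayed feedback

**Proof of Theorem 4.** First consider the ideal version of Algorithm 2, in which rewards are always available and the loop runs forever.

*Realization on a field.* Take a field $\eta$. Its points with $u\le b$ have the law of the initial buffer, with heights as timers. Let $F$ be the sum of $\min\{e,w\}\pi$ over the completed iterations. Realize each iteration as a sweep, with policy $\pi$ and cap $w$, of the part of $\eta$ above $F+b$. A catch is a live round. By Lemma 1, this gives the law of the ideal version.

By induction, the buffer consists of the points with $F(z)<u\le F(z)+b$, and their timers are $u-F(z)$. Indeed, a point outside the buffer is reached by $F+b$ before it can be reached by $F$, and it enters with timer $b$.

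The base algorithm is therefore fed exactly the points that $F$ reaches, in order. So $\eta$ drives it. Let $\pi_i$ and $\zeta_i$ be its policies and durations, as in Lemma 2.

*Reward.* Let $V(\pi)$ be the expected reward of $\pi$. By Lemma 1, given the past, the expected live reward of an iteration is $V(\pi)(1-e^{-w})$. This equals $V(\pi)$ times the expected duration of the iteration. Summing up to the moment when the base algorithm receives its $T$th tuple, the expected live reward of the loop is
$$\mathbb E\sum_{i\le T}\zeta_iV(\pi_i)=\mathbb E\sum_{i\le T}V(\pi_i),$$
by claim 1 of Lemma 2. This is the expected reward of the undelayed base algorithm.

Let $N$ be the size of the buffer at that moment. Every live tuple has been fed, discarded or kept in the buffer, so exactly $T+\tau+N$ live rounds have been played. By claim 3 of Lemma 2, $\mathbb EN=Kb$. Rewards lie in $[0,1]$, so keeping only the first $T$ live rounds loses at most $\tau+Kb$ in expectation.

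*Delay.* The rewards in the initial buffer arrive before the loop begins. Measure time by the total duration of the iterations. By memorylessness, the live rounds of the loop occur at the jumps of a unit-rate Poisson process.

Timers decrease at rate at most one, so a new tuple stays in the buffer for time at least $b$. Its reward has arrived once $\tau$ further live rounds have been played. By Lemma 5, these rounds take time $b$ or more with probability at most
$$\exp\big(-(\sqrt b-\sqrt\tau)^2\big)=T^{-2}.$$
A union bound shows that Algorithm 2 agrees with its ideal version for $T$ live rounds, except with probability at most $1/T$. This event costs at most one unit of expected reward. ∎
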